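# Nearly hv-convex (0, 1)-matrices with given line sums: sharp bounds and approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dahl and Flatberg proposed to reconstruct an $m\times n$ (0, 1)-matrix from its row and column sums by maximizing the number of neighboring ones. We prove that all consistent line sums are realized by a matrix within $m+n-2$ of one of their explicit upper bounds, and we find such a matrix in time $O(mn\min\{m,n\})$. Unless P = NP, no polynomial algorithm has additive error $(1-\varepsilon)(m+n)$ for a fixed $\varepsilon>0$. The boundary of our matrix is less than twice as long as the shortest possible one. We also prove van Dalen's conjecture on monotone line sums, and show that a measurable subset of a square shares its two projections with a set of finite perimeter if and only if these projections have bounded variation.

*Keywords:* Discrete tomography; Boundary length; Approximation algorithms

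## 1. Introduction

Let $R=(r_1,\ldots,r_m)$ and $S=(s_1,\ldots,s_n)$ be nonnegative integer vectors with a common sum $\tau>0$, and let $\mathfrak A(R,S)$ be the class of (0, 1)-matrices having row sum vector $R$ and column sum vector $S$. Gale [8] and Ryser [18] determined when this class is nonempty, and we always assume that it is. A *line* is a row or a column. We write $m_+$ and $n_+$ for the numbers of nonzero row sums and nonzero column sums.

In discrete tomography a member of $\mathfrak A(R,S)$ is an image with prescribed projections, and one looks for a member that resembles a solid object. A classical requirement is *hv-convexity*, meaning that the ones of each line are consecutive. It is NP-complete to decide whether the class has an hv-convex member (Woeginger [19]; see also [3]).

Dahl and Flatberg [4] therefore asked for matrices that are as nearly hv-convex as possible. Let $f(X)$ be the number of pairs of horizontally or vertically adjacent ones in $X$. Their problem *MAX_NB* is

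$$v^I=\max\{f(X):X\in\mathfrak A(R,S)\}.$$

They showed that it is NP-hard and, for positive line sums, gave the upper bounds

$$\hat v_1=2\tau-m-n,\qquad \hat v_2=\sum_{i=1}^{m-1}\min\{r_i,r_{i+1}\}+\sum_{j=1}^{n-1}\min\{s_j,s_{j+1}\}.$$

They also studied a linear programming bound $v^{RI}$ and a Lagrangian bound $v^{VSD}$, which satisfy $v^I\le v^{VSD}\le v^{RI}\le\hat v_2$. Their matrices came from a heuristic, and the quality of both bounds and matrices was assessed by experiment. Other heuristics are studied in [12,15].

Van Dalen [5,6] approached the same question through the *boundary length* $L(X)$. This is the number of adjacent pairs consisting of a one and a zero, when $X$ is surrounded by zeros. Since $L(X)=4\tau-2f(X)$, minimizing $L$ is equivalent to MAX_NB. Write $L=L_h+L_v$, where $L_h$ counts the pairs within columns (the horizontal pieces of the boundary) and $L_v$ those within rows.

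Lower bounds on these lengths are given in [5]. In [6], for nonincreasing line sums with $r_1=n$ and $s_1=m$, van Dalen constructs a matrix with $L_h\le 4n-4$. Its vertical boundary can have quadratic length. She conjectured that $L_h\le 4n-4$ and $L_v\le 4m-4$ can always be achieved together [6, Conjecture 1]. We know of no earlier bound on $L$ that is linear in $m+n$ in this monotone case, and of no earlier constant-factor approximation of the minimum boundary length for general line sums.

We control both directions at once, for arbitrary consistent line sums. This gives

$$\hat v_2-(m+n-2)\le v^I\le \hat v_2,$$

a factor 2 approximation of the minimum boundary length, and van Dalen's conjecture. We then prove that, unless P = NP, the coefficient of $m+n$ cannot be lowered by any polynomial algorithm, or by any upper bound computable in polynomial time.

Section 2 states the main theorem and compares it with the known bounds. Section 3 gives the construction that proves it. The matching hardness result is in Section 4, and Section 5 treats monotone and continuous projections.

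## 2. Bounds

For a (0, 1)-matrix $X=[x_{i,j}]$ let $X_i=\{j:x_{i,j}=1\}$ and $X^j=\{i:x_{i,j}=1\}$. Define the *defect* of two finite sets by

$$\delta(A,B)=\min\{|A|,|B|\}-|A\cap B|=\min\{|A\setminus B|,|B\setminus A|\}.$$

It is zero exactly when one set contains the other. The *row defect* and *column defect* of $X$ are

$$\delta_r(X)=\sum_{i=1}^{m-1}\delta(X_i,X_{i+1}),\qquad \delta_c(X)=\sum_{j=1}^{n-1}\delta(X^j,X^{j+1}).$$

Let $V(R)=\sum_{i=0}^m|r_i-r_{i+1}|$, where $r_0=r_{m+1}=0$, and define $V(S)$ in the same way. For every $X\in\mathfrak A(R,S)$ the definitions give

$$f(X)=\hat v_2-\delta_r(X)-\delta_c(X), \tag{1}$$

$$L_h(X)=V(R)+2\delta_r(X),\qquad L_v(X)=V(S)+2\delta_c(X). \tag{2}$$

To *border* a matrix is to add a first row and a first column consisting of ones. Bordering changes neither defect, and it maps a class bijectively onto another class.

Our main result is the following.

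**Theorem 2.1.** *Every nonempty class $\mathfrak A(R,S)$ with $\tau>0$ contains a matrix $X$ with*

$$\delta_r(X)\le n_+-1\quad\text{and}\quad \delta_c(X)\le m_+-1 .$$

*Such a matrix can be found with $O(mn\min\{m,n\})$ arithmetic operations.*

The proof is in Section 3. Both inequalities are sharp, since every permutation matrix of order $n$ has $\delta_r=\delta_c=n-1$. By (1) we obtain a lower bound to go with the upper bounds of [4].

**Corollary 2.2.** *The matrix $X$ of Theorem 2.1 satisfies $f(X)\ge \hat v_2-(m+n-2)$. Hence each of $f(X)$, $v^{VSD}$, $v^{RI}$ and $\hat v_2$ differs from $v^I$ by at most $m+n-2$.*

For the $100\times100$ "random circles" instance in [4, Table 1], $\hat v_2=9426$ and the best matrix reported has value 8347. Corollary 2.2 guarantees at least 9228.

For the boundary length the guarantee is multiplicative.

**Corollary 2.3.** *The matrix $X$ of Theorem 2.1 satisfies*

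$$L_h(X)\le V(R)+2n_+-2,\qquad L_v(X)\le V(S)+2m_+-2 .$$

*Moreover, $L_h(X)<2L_h(X')$ and $L_v(X)<2L_v(X')$ for every $X'\in\mathfrak A(R,S)$.*

**Proof.** The first statement follows from (2). Also by (2), $L_h(X')\ge V(R)$. Each nonzero column contributes at least 2 to $L_h(X')$, so $L_h(X')\ge 2n_+$. Adding these inequalities gives $2L_h(X')>L_h(X)$. The argument for $L_v$ is the same. □

Thus the two elementary bounds of [4] determine the minimum boundary length up to a factor 2.

Note that $L(X)/2$ is the total number of maximal intervals of ones in the lines of $X$. So if the class contains an hv-convex matrix, our matrix has on average fewer than two intervals per nonzero line.

**Remark.** The factor 2 cannot be improved relative to these lower bounds. For $R=S=(n,2,\ldots,2)$ the class consists of the bordered permutation matrices. Here $V(R)=2n_+=2n$, while $L_h=L_v=4n-4$ for every member. This is Example 2 of [6].

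## 3. Cyclic counters

We look for the matrix in a family described by $m+n$ nonnegative integers: a counter $u_i$ for each row and a counter $w_j$ for each column. Row $i$ runs cyclically through its positions from left to right and makes $u_i$ visits in total. Column $j$ does the same from top to bottom and makes $w_j$ visits. The numbers of visits to position $(i,j)$ by its row and by its column are then

$$p_{i,j}=\Big\lfloor\frac{u_i-j}{n}\Big\rfloor+1,\qquad q_{i,j}=\Big\lfloor\frac{w_j-i}{m}\Big\rfloor+1 .$$

Define the (0, 1)-matrix $X=X(u,w)$ by

$$x_{i,j}=1\iff p_{i,j}>q_{i,j}.$$

Solving this condition for $u_i$ and for $w_j$, respectively, we get

$$X_i=\{j:\ nq_{i,j}+j\le u_i\},\qquad X^j=\{i:\ m(p_{i,j}-1)+i>w_j\}. \tag{3}$$

We show first that every matrix of this form has small defects, and then that every nonempty class contains one. For $1\le i<m$ and $1\le j<n$ put

$$D_i=\{j:\ w_j\equiv i \pmod m\},\qquad D^j=\{i:\ u_i\equiv j\pmod n\}.$$

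**Lemma 3.1.** *Let $X=X(u,w)$.*

(i) *For $1\le i<m$, we have $X_i\subseteq X_{i+1}$ or $X_{i+1}\setminus X_i\subseteq D_i$.*

(ii) *For $1\le j<n$, we have $X^{j+1}\subseteq X^j$ or $X^j\setminus X^{j+1}\subseteq D^j$.*

*Consequently, $\delta_r(X)$ is at most the number of nonzero columns $j$ with $m\nmid w_j$, and $\delta_c(X)$ is at most the number of nonzero rows $i$ with $n\nmid u_i$.*

**Proof.** We have $q_{i+1,j}\le q_{i,j}$, with equality unless $j\in D_i$. If $u_i\le u_{i+1}$, then (3) gives $X_i\subseteq X_{i+1}$. If $u_i>u_{i+1}$ and $j\in X_{i+1}\setminus D_i$, then

$$nq_{i,j}+j=nq_{i+1,j}+j\le u_{i+1}<u_i,$$

so $j\in X_i$. This proves (i).

Similarly $p_{i,j+1}\le p_{i,j}$, with equality unless $i\in D^j$. If $w_j\le w_{j+1}$, then (3) gives $X^{j+1}\subseteq X^j$. If $w_j>w_{j+1}$, it gives $X^j\setminus D^j\subseteq X^{j+1}$. This proves (ii).

By (i), $\delta(X_i,X_{i+1})$ is at most the number of nonzero columns in $D_i$. The sets $D_1,\ldots,D_{m-1}$ are disjoint, and they contain no $j$ with $m\mid w_j$. Summing over $i$ gives the bound on $\delta_r$. The bound on $\delta_c$ follows from (ii) in the same way. □

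To *advance* a line is to increase its counter by one. Advancing row $i$ changes at most one entry of $X(u,w)$. The change is from 0 to 1, and it occurs in the column congruent to the new value of $u_i$ modulo $n$. Advancing a column changes at most one entry, which lies in that column and goes from 1 to 0.

Call a line *short* if it has fewer ones than prescribed, and *overfull* if it has more.

*The balancing procedure:* Start from counters for which no row is overfull, and repeat the following step.

- If some column is overfull, advance one such column.
- Otherwise, if some row is short, advance one such row.
- Otherwise, stop.

The procedure is related to the push-relabel method [10], to rotor-router walks [16], and to deferred acceptance with several levels [13]. Our termination proof follows the usual push-relabel argument.

Since a step changes at most one entry, two properties hold throughout:

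(a) No row is overfull.

(b) A column that is not short never becomes short.

By (b), a column that is currently short has not been advanced during the run.

Define the *level* of row $i$ to be $a_i=\lfloor u_i/n\rfloor$ and the level of column $j$ to be $b_j=\lfloor w_j/m\rfloor$. Let $\mu=\min\{m,n\}$.

**Lemma 3.2.** *Suppose that $\mathfrak A(R,S)\neq\emptyset$ and that all levels are initially at most $K$. Then no level ever exceeds $K+\mu+2$, and the procedure stops after $O(mn(K+\mu))$ steps with $X(u,w)\in\mathfrak A(R,S)$.*

**Proof.** Since $p_{i,j}\in\{a_i,a_i+1\}$ and $q_{i,j}\in\{b_j,b_j+1\}$, we have

$$x_{i,j}=0\ \Rightarrow\ a_i\le b_j+1,\qquad x_{i,j}=1\ \Rightarrow\ b_j\le a_i. \tag{4}$$

Fix $X^*\in\mathfrak A(R,S)$, and suppose that row $i_0$ is about to be advanced. Form a directed graph whose vertices are the lines. It has an arc from row $i$ to column $j$ if $x_{i,j}=0$ and $x^*_{i,j}=1$, and an arc from column $j$ to row $i$ if $x_{i,j}=1$ and $x^*_{i,j}=0$. Outdegree minus indegree equals $r_i-|X_i|\ge0$ at row $i$, and $|X^j|-s_j$ at column $j$. It is positive at row $i_0$.

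No arc leaves the set of vertices reachable from $i_0$, so this set contains a vertex at which the difference is negative. That vertex is a short column, and hence has level at most $K$. A simple path from $i_0$ to it uses at most $\mu$ arcs from rows to columns. Applying (4) along the path gives $a_{i_0}\le K+\mu$. Therefore row levels never exceed $K+\mu+1$.

A column that is about to be advanced contains a one, so by (4) its level is at most $K+\mu+1$. Therefore column levels never exceed $K+\mu+2$.

Each step increases a counter, so there are at most $2mn(K+\mu+3)$ steps. At the end all row sums are correct and no column is overfull. As $R$ and $S$ have the same sum, all column sums are correct too. □

One run from $u=0$, $w=0$ already gives $\delta_r\le n_+$ and $\delta_c\le m_+$. A second run saves one unit in both bounds.

**Proof of Theorem 2.1.** Zero columns at the right end do not affect the defects, so we may delete them and assume $s_n>0$. Run the procedure from $u=0$, $w=0$. By Lemma 3.2 we obtain a member of $\mathfrak A(R,S)$ with all levels at most $\mu+2$.

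Now replace $w_n$ by $(\mu+3)m$. Then $q_{i,n}=\mu+3\ge p_{i,n}$ for all $i$, so column $n$ becomes zero and the other columns are unchanged. Run the procedure again from these counters.

During the second run, (b) shows that each column $j<n$ has at least $s_j$ ones, and (a) shows that the matrix has at most $\tau$ ones. Hence column $n$ is never overfull. It is never advanced, and at the end $m\mid w_n$.

Furthermore, as soon as column $n$ has $s_n$ ones, all these inequalities are equalities and the procedure stops. So the last step places a one in column $n$. The row $i$ advanced in that step is nonzero and satisfies $n\mid u_i$. Lemma 3.1 now gives $\delta_r\le n_+-1$ and $\delta_c\le m_+-1$.

Both runs take $O(mn\mu)$ steps. A step needs $O(1)$ operations if we maintain the current line sums and lists of the short rows and overfull columns. □

## 4. Hardness of approximation

In this section we show that the error in Corollary 2.2 is asymptotically optimal for polynomial algorithms. The input consists of the vectors $R$ and $S$, listed entry by entry.

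**Theorem 4.1.** *For every $\varepsilon>0$ there is a constant $C$ for which the following problem is NP-hard. Given positive $R$ and $S$ with $\mathfrak A(R,S)\ne\emptyset$ and $V(R)+V(S)\le C(m+n)$, distinguish between*

$$v^I=\hat v_2\qquad\text{and}\qquad v^I<\hat v_2-(1-\varepsilon)(m+n).$$

The reduction starts from *label cover*. An instance consists of a simple bipartite graph with sides $Y$ and $Z$, finite sets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for every edge $e$. A labeling assigns $\sigma_y\in\Sigma$ to each $y\in Y$ and $\gamma_z\in\Gamma$ to each $z\in Z$. It satisfies the edge $e=yz$ if $\pi_e(\sigma_y)=\gamma_z$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

We use the following consequence of the PCP theorem [2] and parallel repetition [17]; see [7] for this regular form.

*For every $\eta>0$ it is NP-hard to distinguish value 1 from value at most $\eta$, for instances in which all vertices of $Y$ have degree $d_Y$, all vertices of $Z$ have degree $d$, and $d_Y$, $d$, $|\Sigma|\ge2$ and $|\Gamma|$ are constants depending only on $\eta$.*

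We first pass to a packing problem. This step combines Khot's smoothing of label cover [11] with Feige's partition systems [7].

**Lemma 4.2.** *For every integer $c\ge2$ there is an integer $k$ for which the following problem is NP-hard. The input is a set $\Omega$ of $kN$ points and a family $\mathcal T$ of $k$-subsets of $\Omega$. Here $2N\le|\mathcal T|\le kN$, and distinct members of $\mathcal T$ share at most $k/c$ points. Distinguish between the cases*

(Yes) *some $N$ members of $\mathcal T$ partition $\Omega$;*

(No) *every subfamily that covers no point more than $c$ times has fewer than $N/c$ members.*

**Proof.** Take a label cover instance with $\eta<c^{-3}$, and put $t=2c$. Replacing each vertex of $Y$ by $t$ copies preserves the value, so we may assume $d\ge t$.

Next form a new instance with left side $Y^t$ and left labels $\Sigma^t$. Join $(y_1,\ldots,y_t)$ to every tuple obtained by replacing one coordinate $y_i$ by a neighbor $z$. The map on this edge applies $\pi_{y_iz}$ in coordinate $i$ and the identity in the other coordinates. The right label sets all have the same size, and we identify them.

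Value 1 is preserved. Fixing $i$ and the other coordinates partitions the new edges into copies of the old graph, and on each copy the $i$th coordinates of the labels form a labeling of the old instance. So the value does not increase. The new graph is regular on each side, with right degree $d$. Two left labels that differ in coordinate $i$ can have the same image only on edges that replace coordinate $i$. Returning to the original notation, we may thus assume that two distinct labels have the same image on at most a fraction $1/t$ of the edges at any $y\in Y$.

Let $\Omega$ consist of all pairs $(z,\phi)$, where $z\in Z$ and $\phi$ maps $\Gamma$ to the set of edges at $z$. For an edge $e=yz$ and labels $\gamma\in\Gamma$, $\sigma\in\Sigma$, put

$$B_{e,\gamma}=\{(z,\phi):\phi(\gamma)=e\},\qquad T_{y,\sigma}=\bigcup_{e\ni y}B_{e,\pi_e(\sigma)} .$$

Each $B_{e,\gamma}$ has $b=d^{|\Gamma|-1}$ points, and two such sets with different index pairs share at most $b/d$ points. Hence each $T_{y,\sigma}$ has $k=d_Yb$ points, and two of them with different index pairs share at most $k/t+k/d\le k/c$ points. With $N=|Y|$ we have $|\Omega|=|Z|db=kN$.

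Let $\mathcal T$ be the family of the $|\Sigma|N$ sets $T_{y,\sigma}$. If $k<|\Sigma|$, replace each point by $|\Sigma|$ copies and multiply $k$ accordingly. This ensures $|\mathcal T|\le kN$ and affects nothing else.

Suppose a labeling satisfies all edges. Then $(z,\phi)\in T_{y,\sigma_y}$ exactly when $\phi(\gamma_z)=yz$, so the sets $T_{y,\sigma_y}$ partition $\Omega$.

Conversely, suppose that a subfamily $\mathcal F$ has at least $N/c$ members and covers no point more than $c$ times. All sets $T_{y,\sigma}$ with the same $y$ have a common point, given by a constant map $\phi$. Hence at least $N/c^2$ vertices $y$ occur in $\mathcal F$. Give each of them a label $\sigma_y$ with $T_{y,\sigma_y}\in\mathcal F$.

At any $z$, the labeled neighbors produce at most $c$ different images $\pi_{yz}(\sigma_y)$. Indeed, given $c+1$ different images, a map $\phi$ sending each image to its edge would give a point covered $c+1$ times. Label $z$ by the most frequent image. This satisfies a fraction at least $c^{-3}>\eta$ of all edges. Thus value at most $\eta$ implies case (No). □

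We now translate the packing problem into line sums. Encoding sets by sums of integers is standard in proofs of strong NP-hardness [9], and reductions from number partitioning problems to reconstruction appear in [3,19]. The additional difficulty here is to force a loss of almost one unit per line.

**Proof of Theorem 4.1.** Fix an integer $g\ge\max\{4,4/\varepsilon\}$, put $c=9g^3$, and take an instance of Lemma 4.2. We may assume $N\ge2g$.

*Heights:* Let $H=gk(k+1)$. Choose positive integers $\beta_\omega$, $\omega\in\Omega$, that satisfy no nontrivial integer relation $\sum\lambda_\omega\beta_\omega=0$ with $\sum|\lambda_\omega|\le H$. They can be chosen greedily, since at most $(2kN+1)^H$ values are excluded at each step. This takes polynomial time, and $\beta=\max\beta_\omega$ is polynomially bounded.

An *item* is a point of $\Omega$ or a member of $\mathcal T$. Put $M=4H\beta$ and $s^*=(k+1)M$, and define the heights of the items by

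$$h_\omega=M+\beta_\omega,\qquad h_T=M-\sum_{\omega\in T}\beta_\omega .$$

Every item $a$ satisfies $|h_a-M|\le k\beta<M/2$.

We claim that, for nonnegative integers $\nu_a$ and an integer $1\le\ell\le g$,

$$\sum_a\nu_ah_a=\ell s^*\quad\Longrightarrow\quad \sum_T\nu_T=\ell\ \text{ and }\ \nu_\omega=\sum_{T\ni\omega}\nu_T\ \text{ for all }\omega. \tag{5}$$

Let $\nu=\sum_a\nu_a$. Since $h_a>M/2$, we have $\nu\le2g(k+1)$, and so $|\ell s^*-\nu M|\le\nu k\beta\le M/2$. It follows that $\nu=\ell(k+1)$ and

$$\sum_\omega\Big(\nu_\omega-\sum_{T\ni\omega}\nu_T\Big)\beta_\omega=0 .$$

The absolute values of these coefficients sum to at most $k\nu\le H$, so all coefficients vanish. Then $\nu=(k+1)\sum_T\nu_T$, which proves (5).

*Line sums:* Let $W=4gs^*$. For each item $a$ take a *block* of $h_a$ consecutive rows with sum $W$, followed by one row with sum 0. Take $N+1$ *bands* of $W$ consecutive columns, numbered $0,\ldots,N$, each followed by one column with sum 0. The columns in bands $1,\ldots,N$ have sum $s^*$. Those in band 0 have sum $\sum_ah_a-Ns^*$. This number is positive, because

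$$\sum_ah_a\ge(k+2)N(M-k\beta)>Ns^*.$$

The class is nonempty: fill the columns one after another while running cyclically through the $\sum_a h_a$ rows of the blocks.

There are at most $2kN$ items, so $m+2\le4kNM+2\le4Ns^*=NW/g$. Also $n=(N+1)(W+1)\le(1+1/g)NW$, since $N\ge 2g$ and $W\ge4g$. Thus

$$m+n+2\le(1+2/g)NW. \tag{6}$$

Moreover $V(R)\le4kNW\le4kn$ and $V(S)=2\sum_ah_a\le2m$.

*Case (Yes):* Let $T_1,\ldots,T_N$ partition $\Omega$. For $1\le l\le N$, fill band $l$ with ones in the block of $T_l$ and in the blocks of its $k$ points. Fill band 0 with ones in all remaining blocks. The line sums are correct. Any two consecutive lines are equal, or one of them is zero, so $\delta_r=\delta_c=0$.

*Case (No):* We show that every $X$ in the class satisfies

$$\delta_r(X)+\delta_c(X)>(1-2/g)NW. \tag{7}$$

Suppose that some $X$ violates (7).

For consecutive rows $i,i+1$ of a block, choose a bijection $X_i\to X_{i+1}$ that fixes the elements of $X_i\cap X_{i+1}$. It moves exactly $\delta(X_i,X_{i+1})$ elements. Following these bijections divides the ones of each block into $W$ *threads*, each containing one entry from every row of the block.

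Form a multigraph on the $(N+1)W$ nonzero columns by joining every moved element to its image. It has $\delta_r(X)$ edges, and hence at least $W+2NW/g$ components. At most $W$ components meet band 0. Of the others, at most $NW/g$ have more than $g$ columns. Call the remaining components *small*. There are at least $NW/g$ of them.

Every thread stays within one component. For a small component $P$, let $\nu_a(P)$ be the number of its threads in the block of item $a$. Counting the ones in the columns of $P$ gives $\sum_a\nu_a(P)h_a=|P|s^*$, so (5) applies. Hence the family

$$\mathcal T(P)=\{T\in\mathcal T:\nu_T(P)>0\}$$

has at most $g$ members. The ones of $P$ lie in the blocks of these members and in the blocks of their points.

Let $\lambda(T)=\sum_P\nu_T(P)$, where the sum is over the small components. By (5), for every point $\omega$,

$$\sum_{T\ni\omega}\lambda(T)=\sum_P\nu_\omega(P)\le W .$$

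Call $T$ *heavy* if $\lambda(T)\ge W/c$. The heavy sets cover no point more than $c$ times, so there are fewer than $N/c$ of them. Each belongs to $\mathcal T(P)$ for at most $W$ components $P$. Call a small component $P$ *light* if $\mathcal T(P)$ contains no heavy set. The number $\Lambda$ of light components then satisfies

$$\Lambda\ge NW/g-NW/c. \tag{8}$$

We use the column defect to bound $\Lambda$ from above. Scan each of the bands $1,\ldots,N$ from left to right and cut it into *segments*. Start a new segment whenever the sum of the defects of consecutive columns within the current one would exceed $s^*/2$. Each cut accounts for more than $s^*/2$ of $\delta_c(X)$, and no defect is counted twice. So the number of segments is at most

$$N+2\delta_c(X)/s^*\le N+2NW/s^*=(1+8g)N.$$

All columns in these bands have $s^*$ ones. Therefore any two columns in the same segment have ones in at least $s^*/2$ common rows.

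Suppose that light components $P$ and $P'$ meet the same segment. If $\mathcal T(P)$ and $\mathcal T(P')$ were disjoint, every block used by both components would belong to a point of $T\cap T'$ for some distinct $T\in\mathcal T(P)$ and $T'\in\mathcal T(P')$. There are at most $g^2k/c$ such points, and their blocks contain at most $2Mg^2k/c<s^*/2$ rows. This is impossible, so the two families have a common member.

Now fix a light component $P$ that meets a given segment. Each of the at most $g$ members of $\mathcal T(P)$ belongs to $\mathcal T(P')$ for fewer than $W/c$ small components $P'$. Hence at most $gW/c$ light components meet the segment, and

$$\Lambda\le(1+8g)gNW/c.$$

Together with (8) this gives $c\le g+g^2+8g^3$, contradicting $c=9g^3$. This proves (7).

*Positive sums:* Finally, border the instance. All line sums become positive, and the defects do not change. In case (No), (6) and (7) show that the total defect exceeds $(1-4/g)(m+n+2)$, where $m+n+2$ is the new number of lines. The variations $V(R)$ and $V(S)$ increase by at most $2(n+1)$ and $2(m+1)$, so we may take $C=4k+2$. The theorem follows from (1). □

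**Corollary 4.3.** *Assume that* P ≠ NP, *and let $\varepsilon>0$.*

(i) *No polynomial algorithm always finds $X\in\mathfrak A(R,S)$ with $f(X)\ge v^I-(1-\varepsilon)(m+n)$.*

(ii) *No upper bound on $v^I$ computable in polynomial time is always at most $v^I+(1-\varepsilon)(m+n)$.*

(iii) *There is an absolute constant $\rho>1$ such that no polynomial algorithm approximates the minimum boundary length within a factor $\rho$.*

**Proof.** An algorithm as in (i) would reach $\hat v_2-(1-\varepsilon)(m+n)$ in the first case of Theorem 4.1 but not in the second. A bound as in (ii) would be at least $\hat v_2$ in the first case and less than $\hat v_2$ in the second.

For (iii), apply the theorem with $\varepsilon=1/2$. By (1) and (2), the minimum boundary length is $V(R)+V(S)$ in the first case. In the second it exceeds $V(R)+V(S)+m+n\ge(1+1/C)(V(R)+V(S))$. □

## 5. Monotone and continuous projections

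For monotone line sums, Lemma 3.1 gives information about every single line. Part (ii) below is van Dalen's conjecture [6, Conjecture 1], with the necessary understanding that $m,n\ge2$.

**Theorem 5.1.** *Let $R$ and $S$ be nonincreasing, with $\mathfrak A(R,S)\neq\emptyset$.*

(i) *The class contains a matrix in which every row and every column has the form $1^a0^b1^c0^d$, with exponents $a,b,c,d\ge0$ depending on the line.*

(ii) *If $m,n\ge2$, $r_1=n$ and $s_1=m$, then the class contains a matrix with $L_h\le4n-4$ and $L_v\le4m-4$.*

**Proof.** (i) Reverse the order of the columns, so that $S$ is nondecreasing. By Lemma 3.2 the class contains a matrix $X=X(u,w)$.

Since $r_i\ge r_{i+1}$, the inclusion $X_i\subseteq X_{i+1}$ can hold only with equality. So Lemma 3.1(i) gives $X_{i+1}\setminus X_i\subseteq D_i$ for every $i<m$. As the sets $D_i$ are disjoint, each column contains at most one zero that is immediately followed by a one.

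In the same way $X^j\setminus X^{j+1}\subseteq D^j$ for every $j<n$, so each row contains at most one one that is immediately followed by a zero. Restoring the order of the columns gives the stated form.

(ii) Every member of the class is a bordered $(m-1)\times(n-1)$ matrix. Apply Theorem 2.1 to the smaller class, unless it consists of the zero matrix, whose defects are zero. After bordering we have $\delta_r\le n-2$ and $\delta_c\le m-2$. Since $V(R)=2n$ and $V(S)=2m$, the result follows from (2). □

By the remark in Section 2, the bounds in (ii) are attained for every $m=n\ge2$.

The bounds of Corollary 2.3 also survive refinement of the grid. Let $Q=[0,1]^2$, and let $\theta:\mathbb R^2\to[0,1]$ be measurable and zero outside $Q$. Its *projections* are the functions

$$r(y)=\int\theta(x,y)\,dx,\qquad s(x)=\int\theta(x,y)\,dy,$$

defined up to null sets. The projections of a set $E$ are those of its indicator function $1_E$. Lorentz [14] characterized the pairs of functions that are projections of measurable sets. We determine when the set can be chosen with finite perimeter.

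Let $V(r)$ be the total variation of the distributional derivative of $r$ on $\mathbb R$. Let $L_h(E)$ and $L_v(E)$ be the total variations on $\mathbb R^2$ of the distributional derivatives $\partial_y1_E$ and $\partial_x1_E$. The set $E$ has finite perimeter when both are finite; see [1].

**Theorem 5.2.** *Let $r$ and $s$ be the projections of a measurable function $\theta:Q\to[0,1]$. They are the projections of a set $E\subseteq Q$ of finite perimeter if and only if $V(r)$ and $V(s)$ are finite. In that case $E$ can be chosen with*

$$L_h(E)\le V(r)+2,\qquad L_v(E)\le V(s)+2 .$$

**Proof.** Testing the derivatives of $1_E$ against functions of one variable gives $V(r)\le L_h(E)$ and $V(s)\le L_v(E)$. This proves necessity.

For sufficiency, divide $Q$ into $k\times k$ equal squares, and let $\theta_{i,j}$ be the mean of $\theta$ on square $(i,j)$. Replace this square by a circulant (0, 1)-matrix of order $k^2$ with $\lfloor k^2\theta_{i,j}\rfloor$ ones in each line. The result is a (0, 1)-matrix of order $k^3$, which we regard as a union of pixels of side $k^{-3}$. Let $r^{(k)}$ and $s^{(k)}$ be the projections of this union.

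On each of the $k$ intervals of the subdivision, $r^{(k)}$ is constant and lies within $k^{-2}$ of the mean of $r$. Hence $r^{(k)}\to r$ in $L^1$. Averaging over intervals does not increase total variation, so $V(r^{(k)})\le V(r)+2/k$. The same statements hold for $s^{(k)}$.

Apply Corollary 2.3 to the class of this matrix and scale lengths by $k^{-3}$. We get a set $E_k\subseteq Q$ with projections $r^{(k)}$ and $s^{(k)}$, and with

$$L_h(E_k)\le V(r)+2/k+2,\qquad L_v(E_k)\le V(s)+2/k+2.$$

By the compactness theorem for functions of bounded variation [1, Theorem 3.23], subsets of $Q$ with uniformly bounded perimeters have a subsequence whose indicator functions converge in $L^1$. The limit is the indicator function of a set $E\subseteq Q$. Projections are continuous under $L^1$ convergence, so $E$ has projections $r$ and $s$. The bounds follow because $L_h$ and $L_v$ are lower semicontinuous under this convergence. □

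## 6. Conclusions

All consistent line sums can be realized with $f$ at most $m+n-2$ below the bound $\hat v_2$. A procedure with one cyclic counter for each line finds such a matrix. Unless P = NP, no polynomial algorithm or relaxation improves the leading constant of this worst-case error, although stronger relaxations can do better on particular instances.

For the boundary length, the same matrix is within a factor 2 of the optimum, and some constant factor larger than 1 is NP-hard to achieve. We have not determined the best factor. The remark in Section 2 shows that proving a constant below 2 would require a stronger lower bound than the two elementary ones. The bounds of [5] and the Lagrangian bound of [4] are natural candidates.
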